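# On Zero Duality Gap for Pointwise Cones in All Models, and a Converse to the Dalang–Morton–Willinger Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clark proposed to remove the duality gap in linear conic programming by closing the range of the adjoint operator and assuming absence of arbitrage. Zălinescu showed that this works for closed cones when the range is finite-dimensional, and that it fails in general. We consider constraints given by a sequence of Borel functions on a standard Borel space, with closure taken in probability. We ask that the method work for every reference probability and every pointwise closed convex cone on finitely many copies of the system. We prove that this happens if and only if, almost surely under each probability, the functions generate the gains of a discrete-time market in which trading stops along every path of information. No filtration is given in advance. For every other sequence, the Farkas lemma fails for some probability and some arbitrage-free field of cones in $\mathbb R^3$, whichever linear space of hedges is used. The same sequences are characterized by the validity of the fundamental theorem of asset pricing in all two-asset models with holdings in their closed span.

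*Key words:* conic programming; duality gap; Farkas lemma; no arbitrage; Borel equivalence relation

*MSC subject classification:* Primary: 90C46, 90C48; secondary: 91G15, 03E15

## 1. Introduction

When the ordering cone has empty interior, a linear conic problem and its dual may have different values. Clark [3] replaced the range of the adjoint operator by its closure $L$ and asserted that a no-arbitrage condition then removes the gap. Zălinescu [19] disproved this, even for closed cones in Hilbert space. He also proved the assertion for closed cones when $\dim L<\infty$ [19, Proposition 2.2].

A second favorable case is familiar in mathematical finance. There the cone is defined pointwise, and $L$ consists of the gains from trading finitely many assets at finitely many dates. This case goes back to Dalang et al. [4]. Kabanov and Stricker [8] treated nonadapted prices, and Pennanen [13] and Pennanen and Perkkiö [14] treated general convex problems. The underlying closedness can fail with infinitely many assets (Schachermayer [15]) or with static option positions (Acciaio et al. [1]).

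We show that, for pointwise cones and with all reference probabilities allowed, there is essentially no third case. Zero duality gap itself forces the existence of a filtration and of a terminating sequence of trading dates. We are not aware of a published converse of this kind.

Let $\Omega$ be a standard Borel space and let $a_1,a_2,\dots$ be real Borel functions on $\Omega$. Set
$$M:=\operatorname{span}\{a_j\},\qquad v(\omega):=(a_j(\omega))_j\in\mathbb R^{\mathbb N}.$$
For a probability $P$ on $\Omega$, let $L_P$ be the closure of $M$ in $L^0(P)$ for convergence in probability.

A *cone field* in $\mathbb R^n$ is a family of closed convex cones $K(\omega)\subset\mathbb R^n$ such that $\omega\mapsto\operatorname{dist}(z,K(\omega))$ is Borel for each $z$. We write $K$ for the set of its measurable selections modulo $P$, and $K^\circ$ for the set of selections of the positive dual cones. Let $Y$ consist of the integrable $y\colon\Omega\to\mathbb R^n$ for which every $a_jy$ is integrable, and put $Ay:=(E[a_jy])_j$.

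The *data* of a problem are $P$, $n$, $K$, an element $\bar y\in Y\cap K^\circ$, and a measurable $\bar x\colon\Omega\to\mathbb R^n$ with $E|\bar x||\bar y|<\infty$. The primal problem and its topological dual have the values
$$\alpha:=\sup\{E[\bar x\cdot y]\mid y\in Y\cap K^\circ,\ Ay=A\bar y,\ E|\bar x||y|<\infty\},\tag{1}$$
$$\beta:=\inf\{E[x\cdot\bar y]\mid x\in L_P^n,\ x-\bar x\in K\}.\tag{2}$$
The expectations in (2) exist in $(-\infty,\infty]$, and $\inf\varnothing:=\infty$.

Closure in probability need not be closure in a dual pair, so even $\alpha\le\beta$ requires proof. Assertion (ii) of Theorem 2.1 shows that no other linear space in place of $L_P$ would serve a larger class of sequences.

## 2. Duality results

Primal feasibility, Condition A.1′ of [19], is included in the data. The no-arbitrage condition A.3′ of [19] reads as follows.

**Condition NA.** $\{x\in L_P^n\cap K\mid E[x\cdot\bar y]=0\}\subset-K$.

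The next two conditions concern only the sequence $(a_j)$. A finite signed measure $w$ on $\Omega$ is *annihilating* if every $a_j$ is $w$-integrable with integral zero. It is *elementary* if, moreover, $hw$ is annihilating for a bounded Borel $h$ only when $h$ is constant $|w|$-a.e.

**Condition C.** Every elementary measure is carried by a finite set.

A *ray* consists of a countable set $I\subset\Omega$ with $(v(p))_{p\in I}$ linearly independent, distinct points $e_1,e_2,\ldots\in I$, and points $f_1,f_2,\ldots\in\Omega$ with $v(f_k)\in\operatorname{span}v(I)$. The coefficient $c_{ks}$ of $v(e_s)$ in $v(f_k)$ is required to satisfy
$$c_{kk}\neq0,\qquad c_{k,k+1}\ne0,\qquad c_{ks}=0\quad(s>k+1).\tag{3}$$

**Condition R.** There is no ray.

A *market* consists of countably generated sub-$\sigma$-algebras $\mathcal F_1\subset\mathcal F_2\subset\cdots$ of the Borel sets and real Borel functions $\xi_1,\xi_2,\dots$, not necessarily adapted. Finitely many assets at one date are represented by splitting that date.

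An atom $D$ of $\mathcal F_t$ is *live* if some $\xi_s$ with $s\ge t$ does not vanish identically on $D$. The market is *terminating* if there is no infinite sequence $D_1\supset D_2\supset\cdots$ in which each $D_t$ is a live atom of $\mathcal F_t$. Its space of *gains* is then
$$G:=\Big\{\sum_tH_t\xi_t\ \Big|\ H_t\text{ is }\mathcal F_t\text{-measurable}\Big\},$$
the sum being finite at every point. We call $(H_t)$ a *strategy*. The sequence $(a_j)$ *generates* the market if $M\subset G$ and $\int g\,dw=0$ for every annihilating $w$ and every $w$-integrable $g\in G$.

Finally, an *$n$-asset model* is a probability $\Pi$ on $\Omega\times\mathbb R^n$. Its second coordinate $r$ is the vector of returns, and the admissible holdings are the elements of $L_P^n$, where $P$ is the first marginal. An *arbitrage* is an $x\in L_P^n$ with $x\cdot r\ge0$ a.s. and $\Pi(x\cdot r>0)>0$. A *martingale measure* is a probability $Q$ equivalent to $\Pi$ under which $r$ and all $a_jr$ are integrable and $E_Q[a_jr]=0$.

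**Theorem 2.1.** *The following assertions are equivalent.*

(i) *For all data satisfying Condition* NA, *one has $\alpha=\beta$, and $\beta$ is attained when finite.*

(ii) *For every $P$ there is a linear subspace $L\subset L^0(P)$ such that, for every cone field in $\mathbb R^3$ with $L^3\cap K=\{0\}$ and every measurable $\bar x$,*
$$\bar x\in L^3-K\iff\big[\,y\in Y\cap K^\circ,\ Ay=0,\ E|\bar x||y|<\infty\ \Rightarrow\ E[\bar x\cdot y]\le0\,\big].\tag{4}$$

(iii) *For every $n$, an $n$-asset model has no arbitrage if and only if it has a martingale measure.*

(iii′) *The equivalence in* (iii) *holds for all two-asset models.*

(iv) *Conditions* C *and* R *hold.*

(v) *Every probability on $\Omega$ is carried by a Borel set on which $(a_j)$ generates a terminating market.*

*If $\Omega$ is $\sigma$-compact and metrizable and the $a_j$ are continuous, the set in* (v) *can be taken to be $\Omega$.*

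In this section we derive (i) and (iii) from (v). The converse occupies §§3 and 4. The standard results (A1)–(A4) are stated in the appendix.

**Lemma 2.1.** *Let $(a_j)$ generate a terminating market. Let $\lambda$ be a finite positive measure on $\Omega\times\mathbb R^n$ which integrates $r$ and all $a_jr$, with $\int a_jr\,d\lambda=0$. If $x\in G^n$ and $(x\cdot r)^-$ is integrable, then $\int x\cdot r\,d\lambda=0$.*

*Proof.* By (A2), $\lambda$ is a mixture of measures $\gamma$ which integrate $r$ and all $a_jr$, and for which the kernel of the map
$$T\colon L^\infty(\gamma)\ni h\mapsto\Big(\int ha_jr\,d\gamma\Big)_j$$
consists exactly of the constants. We show that such a $\gamma$ has finite support.

Represent each $a\in M$ by a strategy $H(a)$ depending linearly on $a$. Suppose that $t=1$, or that $\gamma$ is carried by finitely many atoms of $\mathcal F_{t-1}$. The elements $a$ with $H_s(a)=0$ $\gamma$-a.e. for all $s<t$ then form a subspace of finite codimension in $M$. For such an $a$ and a bounded $\mathcal F_t$-measurable $h$, the function $ha$ agrees a.e. with the gain $\sum_{s\ge t}hH_s(a)\xi_s$. The first marginals of the measures $r_i\gamma$ are annihilating, so $\int har\,d\gamma=0$.

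Thus $T$ has finite rank on $L^\infty(\mathcal F_t,\gamma)$. This space is therefore finite-dimensional, and $\gamma$ is carried by finitely many atoms of $\mathcal F_t$. By induction this holds for all $t$.

By König's lemma, for large $t$ no live atom of $\mathcal F_t$ is charged. Hence $M$ is finite-dimensional modulo $\gamma$. So $T$ has finite rank on all of $L^\infty(\gamma)$, and $\gamma$ has finite support.

Every gain is now $\gamma$-integrable, whence $\int(x\cdot r)^+d\gamma=\int(x\cdot r)^-d\gamma$. Integrating this equality over the mixture completes the proof. ☐

The inductive step in the next lemma is the usual normalization argument for a fixed horizon; compare Pennanen [13].

**Lemma 2.2.** *Fix a terminating market and a probability $P$. Let $q(\omega,z)\in[0,\infty)$ be Borel in $\omega$ and sublinear in $z\in\mathbb R^n$. Call $x\in G^n$ null if $q(x)=0$ a.s., and assume that $-x$ is null whenever $x$ is. Let $x^k\in G^n$ satisfy $\sup_kq(x^k)<\infty$ a.s. Then there are null $x_0^k$ such that some forward convex combinations of $x^k-x_0^k$ converge a.s. to an element of $G^n$.*

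*Proof.* Let $N_t$ be the set of terms $H_t$ of those strategies which vanish before $t$ and have null gain. It is stable under addition, multiplication by $\mathcal F_t$-measurable scalars, and pasting along countable $\mathcal F_t$-measurable partitions. Choose successively $n$ elements of maximal support, each pointwise orthogonal to the preceding ones. They span a random subspace whose $\mathcal F_t$-measurable selections are exactly $N_t$. Call a strategy *normal* if $H_t\perp N_t$ a.s. for all $t$.

Any strategy becomes normal after subtracting null strategies starting successively at $t=1,2,\dots$. Each term changes finitely often, and at each point only finitely many of the subtracted gains are nonzero. The total gain subtracted is therefore null, and subtracting it does not change $q$. So we may assume that $x^k$ has a normal strategy $H^k$. By (A1) it is enough to prove
$$\sup_k|H^k_s|<\infty\quad\text{a.s. for every }s.\tag{5}$$

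Put $\rho_t:=0$ on the atoms of $\mathcal F_t$ which are not live. On a live atom let $\rho_t$ be the supremum of $\rho_{t+1}+1$ over that atom. This is the rank function of an analytic well-founded relation, so by (A3) it takes countably many values. By induction on the ordinal $\theta$, the set $\{\rho_t\ge\theta\}$ is an analytic union of atoms of $\mathcal F_t$. Hence $\rho_t$ is measurable for the completion of $\mathcal F_t$.

We prove (5) by induction on $\theta$, simultaneously for all $t$, for normal strategies which vanish before $t$ and outside $\{\rho_t=\theta\}$ and whose gains have a.s. bounded $q$. The case $t=1$ then gives the lemma.

For $\theta=0$ such strategies vanish. Let $\theta>0$. If $(H_t^k)_k$ is a.s. bounded, apply the inductive hypothesis to $(H^k_s)_{s>t}$ on each set $\{\rho_{t+1}=\theta'\}$ with $\theta'<\theta$. This gives (5).

It remains to show that $B:=\{\sup_k|H^k_t|=\infty\}$ has probability zero. Choose $\mathcal F_t$-measurable indices $k_i$ such that, on $B$, one has $|H_t^{k_i}|\ge i$ and $H_t^{k_i}/|H_t^{k_i}|$ converges. The strategies $1_BH^{k_i}/|H_t^{k_i}|$ are normal and bounded at time $t$, and $q$ tends to zero along their gains. They satisfy (5) by the preceding paragraph.

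By (A1), forward convex combinations of these strategies converge to a strategy $\hat H$ with null gain, $|\hat H_t|=1_B$ and $\hat H_t\perp N_t$. Since also $\hat H_t\in N_t$, we get $P(B)=0$. ☐

**Proposition 2.1.** *Assertion* (v) *implies* (i) *and* (iii).

*Proof.* Given $P$, restrict everything to the set provided by (v). Lemma 2.2 with $q(z)=|z|$ shows that $G$ is closed in probability, so $L_P\subset G$ modulo $P$. Conversely, given $g\in G$, pass to an equivalent probability under which $g$ and all $a_j$ are integrable. By the Hahn–Banach theorem, $g$ lies in the $L^1$-closure of $M$. Hence $L_P=G$ modulo $P$.

We first prove (i). Let $y$ be feasible in (1), and let $x$ be feasible in (2) with $E[x\cdot\bar y]<\infty$. Then $x\cdot(y-\bar y)\ge\bar x\cdot y-x\cdot\bar y$, and the right side is integrable. Lemma 2.1, applied to the law of $(\omega,y-\bar y)$, gives $E[\bar x\cdot y]\le E[x\cdot\bar y]$. Thus $-\infty<\alpha\le\beta$, and we may assume $\alpha<\infty$.

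Choose a strictly positive $m\ge|\bar y|$ such that every $m(1+|\bar x|+|a_j|)$ is integrable, and let $X:=L^1(mP;\mathbb R^n)$. As in [19, Proposition 2.1],
$$(\alpha,-\bar x)\in\operatorname{cl}\big(\mathbb R_+\times(K\cap X)+\{(E[x\cdot\bar y],-x)\mid x\in M^n\}\big).$$
Indeed, otherwise separation gives $s\ge0$ and $y\in K^\circ$, with $|y|/m$ bounded, such that $Ay=sA\bar y$ and $s\alpha<E[\bar x\cdot y]$. If $s>0$, then $y/s$ contradicts (1). If $s=0$, then $\bar y+ty$ does so for large $t$.

We obtain $x^k\in M^n$ and $z^k\in K$ with $x^k-z^k\to\bar x$ a.s. and
$$\limsup_kE[z^k\cdot\bar y]\le\alpha-E[\bar x\cdot\bar y].$$
By (A1) we may assume that the nonnegative variables $z^k\cdot\bar y$ converge a.s. to a finite limit.

Apply Lemma 2.2 with $q(z):=\operatorname{dist}(z,K)+|z\cdot\bar y|$. Its hypothesis on null gains is Condition NA. Subtracting a null gain from both $x^k$ and $z^k$ preserves $z^k\in K$, $x^k-z^k$ and $z^k\cdot\bar y$. The resulting limit $x\in G^n$ therefore satisfies $x-\bar x\in K$, and Fatou's lemma gives $E[x\cdot\bar y]\le\alpha$. This proves (i).

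For (iii), a martingale measure excludes arbitrage by Lemma 2.1. Conversely, suppose that there is no arbitrage. The functions $x\cdot r$ with $x\in G^n$ form the gains $G'$ of a terminating market on $\Omega\times\mathbb R^n$. Lemma 2.2 with $q(z)=z^-$ shows that $G'-L^0_+$ is closed in probability. Pass to an equivalent probability under which $r$ and all $a_jr$ are integrable. Then (A4), applied to $(G'-L^0_+)\cap L^1$, gives the density of a martingale measure. ☐

**Example 2.1.** A market with finitely many dates is terminating. So is one whose horizon is unbounded but is announced at the first date, or at a date which is itself announced at the first date, and so on.

Every terminating market is generated by the functions $1_B\xi_t$, where $B$ runs through a countable algebra generating $\mathcal F_t$. Indeed, by the monotone class theorem their annihilating measures annihilate all finite sums $\sum H_s\xi_s$ with bounded $H_s$. On a finite set every gain agrees with such a sum. Only these two facts are needed in the proof of Lemma 2.1, whose case $n=1$, $r=\pm1$ gives the assertion.

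## 3. On two obstructions to the Farkas lemma

Taking $K=\{0\}$ in (4) shows that the space $L$ in (ii) is necessarily
$$L=\{g\in L^0(P)\mid E[gy]=0\text{ whenever }yP\text{ is annihilating and }E|gy|<\infty\}.\tag{6}$$

**Proposition 3.1.** *Each of* (ii) *and* (iii′) *implies Condition* C.

*Proof.* Let $w$ be elementary and not carried by a finite set. After scaling, $w=\sigma P$ with $P$ a probability and $|\sigma|=1$. As in Douglas [6], the Hahn–Banach theorem shows that the closure of $M$ in $L^1(P)$ is $\{g\mid E[g\sigma]=0\}$.

There are sets $B_k$ with $0<P(B_k)\to0$. The functions $\sigma(1-1_{B_k}/P(B_k))$ belong to this hyperplane and tend to $\sigma$ in probability. Hence $L_P=L^0(P)$.

The model with $r=(\sigma,0)$ is its own martingale measure, and $x=(\sigma,0)$ is an arbitrage. So (iii′) fails.

Assume (ii). Take $x_k\in M$ with $x_k\to\sigma$ a.s., and put $g_0:=\sup_k|x_k|$. Choose recursively $s_k\in M$ with
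$$P(|s_k-g_{k-1}|>2^{-k})\le2^{-k},\qquad g_k:=\max(g_{k-1},|s_k|).$$
By the Borel–Cantelli lemma, $g_k$ increases a.s. to a finite limit $g$, and $s_k\to g$ a.s. Moreover $|s_k|,|x_k|\le g$. Dominated convergence and (6) give $g\in L$ and $g+\sigma\in L$. Hence $\sigma\in L$, which contradicts (6) for $y=\sigma$. ☐

The next proof places along a ray copies of the quadratic cone used in [19, Example 2.2].

**Proposition 3.2.** *Each of* (ii) *and* (iii′) *implies Condition* R.

*Proof.* Suppose that there is a ray. By (3), the points $f_k$ are distinct and lie outside $I$. Let $P$ be carried by $I\cup\{f_1,f_2,\dots\}$ and charge each of its points.

By independence, $L_P$ consists of the functions whose values on $I$ are arbitrary and whose values at the $f_k$ are given by the expansions of $v(f_k)$. Equivalently, these are the functions annihilated by all finitely supported annihilating measures on this set. If (ii) holds, then Proposition 3.1, (A2) and (6) give $L=L_P$.

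Let $u_k$ be $(1,0)$ for odd $k$ and $(0,1)$ for even $k$, and put $d_k:=\operatorname{sgn}(c_{k,k+1})u_{k+1}$. To numbers $t_k\ge0$ associate the element $x\in L_P^2$ with $x(e_k)=t_ku_k$ and $x=0$ elsewhere on $I$. Then
$$x(f_k)=\sum_{s\le k+1}c_{ks}t_su_s.$$
Two facts follow from (3).

(a) If $x(f_k)\cdot u_k=0$ for all $k$, then successively $t_1=0$, $t_2=0$, and so on.

(b) Once $t_1,\dots,t_k$ are fixed, so is $x(f_k)\cdot u_k$, while $x(f_k)\cdot d_k\to\infty$ as $t_{k+1}\to\infty$.

Assume (ii). In $\mathbb R^2\times\mathbb R$ take $K(e_k):=\mathbb R_+(u_k,0)$, take $K:=\{0\}$ elsewhere on $I$, and take
$$K(f_k):=\{(z,h)\mid h\ge0,\ z\cdot d_k\ge0,\ (z\cdot u_k)^2\le2h\,(z\cdot d_k)\}.$$
The third coordinate of an element of $L^3\cap K$ vanishes on $I$, hence also at every $f_k$. So (a) gives $L^3\cap K=\{0\}$.

Let $\bar x$ equal $(u_1,0)$ at $e_1$ and vanish elsewhere. Since $\bar x\in K\setminus(-K)$, we have $\bar x\notin L^3-K$. On the other hand, starting from $t_1=1$ and using (b), we find
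$$\bar x-(0,0,\varepsilon)1_{\{f_1,f_2,\dots\}}\in L^3-K\qquad\text{for every }\varepsilon>0.$$
These bounded functions satisfy the right side of (4). Letting $\varepsilon\to0$ shows that $\bar x$ does too, a contradiction.

Assume (iii′). Given $\omega$, let $r$ be a standard Gaussian vector in $\mathbb R^2$, conditioned on $r\cdot u_k>0$ if $\omega=e_k$ and on $r\cdot d_k>0$ if $\omega=f_k$. If $x\cdot r\ge0$ a.s., then $x$ has the form considered above and $x(f_k)\in\mathbb R_+d_k$. By (a), $x=0$. Hence there is a martingale measure $Q$.

The function $y(\omega):=E_Q[r\mid\omega]$ satisfies $y(e_k)\cdot u_k>0$ and $y(f_k)\cdot d_k>0$. The law of $(\omega,y(\omega))$ under $Q$ is a two-asset model which is its own martingale measure. Starting from $t_1=1$ and using (b), we construct an arbitrage in this model. This contradicts (iii′). ☐

**Example 3.1.** On $\Omega=\{1,2,\dots\}$ let $a_j(\omega):=1_{\{\omega>j\}}-1_{\{\omega=j\}}$. This is the setting of the doubling strategy. The vectors $v(\omega)$ are independent, so Condition R holds. The annihilating measures are the multiples of $w(k)=2^{-k}$, so Condition C fails.

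The next example shows that two assets cannot be replaced by one in (iii′). It also shows that termination cannot be weakened to the finiteness of the sums $\sum H_t\xi_t$ at every point.

**Example 3.2.** Let $\Omega$ consist of the edges $e_k=(0,k)$ and $f_k=(k,k+1)$, $k\ge1$. For $j\ge0$ put $a_j(p,p'):=1_{\{p'=j\}}-1_{\{p=j\}}$. At each point only two of these functions are nonzero. Since $v(f_k)=v(e_{k+1})-v(e_k)$, there is a ray.

Here $L_P$ consists of the differences of potentials on the vertices. Given a one-asset model, draw an arc along an edge if $r>0$ has positive probability there, and the opposite arc if $r<0$ does.

If every arc lies on a directed cycle, there is no arbitrage. In that case a sum of all directed cycles with sufficiently small positive weights determines a martingale measure. If some arc lies on no directed cycle, take as potential the indicator of the vertices reachable from its head. The resulting holding is an arbitrage. It is also a bounded pointwise limit of elements of $M$, so there is no martingale measure. Thus the equivalence in (iii) holds for $n=1$.

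## 4. On systems without rays

We now construct the market. Successive contraction of circuits is used for finite matroids by Kardoš et al. [9]; see also Briański et al. [2]. The ordinal invariant below is a linear analogue of the one introduced by Schmidt [16] for graphs without infinite paths. The main difficulty is to make the choices measurably; compare the work of Miller [11] on ends of Borel graphs.

A *configuration* $S$ is an indexed family of vectors. Configurations with the same indices and the same linear relations are identified. For a finite subfamily $R$, let $S/R$ be the family of images modulo $\operatorname{span}R$. A *minor* of $S$ is a subfamily of some $S/R$. A *circuit* is a minimal dependent subfamily. We regard $\Omega$ as the configuration $(v(\omega))$.

On the nonzero members of $S$, being equal or lying in a common circuit is an equivalence relation (Oxley [12, Proposition 4.1.2]). Its classes are the *components*. We call $S$ *connected* if it is itself a component. Two elementary facts will be used.

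(F1) Every linear relation is a sum of relations on circuits. Hence the spans of distinct components are independent.

(F2) A circuit of $S/R$ with at least two points can be completed by points of $R$ to a circuit of $S$. Hence each component of $S/R$ lies in a component $D$ of $S$. By (F1) it is a component of $D/(R\cap D)$.

**Lemma 4.1.** *Let $S$ be connected, let $R\subset S$ be finite and nonempty, and let $D$ be a component of $S/R$. Then $D$ contains a circuit of $S/R$ which is independent in $S$. In particular, the spans of $D$ and $R$ in $S$ have a nonzero common vector.*

*Proof.* Take a circuit $C$ of $S$ meeting both $D$ and $R$. By (F1) applied to $S/R$, the set $C\cap D$ is dependent in $S/R$. As a proper subset of $C$, it is independent in $S$. ☐

Define recursively $o(S)\le\theta$ to mean that, for some finite $R\subset S$, every component $D$ of $S/R$ satisfies $o(D)<\theta$. The least such ordinal, if there is one, is the *order* $o(S)$. A set $R$ which works for $\theta=o(S)$ is called *reducing*. Thus $o(S)=0$ exactly when $S$ has finite-dimensional span.

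**Lemma 4.2.** *Assume that $o(S)$ exists.*

(a) *Every minor $S'$ of $S$ satisfies $o(S')\le o(S)$.*

(b) *If $S$ is connected and $R,R'$ are reducing, then $\operatorname{span}R\cap\operatorname{span}R'\ne\{0\}$.*

*Proof.* (a) We use induction on $o(S)$. Let $S'$ be a subfamily of $S/T$, and let $R$ be reducing for $S$. Working in $S/T$, choose a finite $R'\subset S'$ whose span contains $\operatorname{span}R\cap\operatorname{span}S'$. Then $S'/R'$ has the same relations as the corresponding subfamily of $S/(R\cup T\cup R')$. By (F2), each of its components is a minor of a component of $S/R$, and so has order less than $o(S)$.

(b) This is clear if $o(S)=0$. Let $o(S)>0$, and suppose that the two spans meet only in $0$. Since $S$ is connected, $R\neq\varnothing$.

A component $D$ of $S/R$ which misses $R'$ remains a component of $S/(R\cup R')$. It therefore lies in a component of $S/R'$. By Lemma 4.1, its span contains a nonzero vector of $\operatorname{span}R$, and this vector stays nonzero modulo $R'$. By (F1), such vectors belonging to distinct components of $S/R'$ are independent. Hence only finitely many components of $S/R'$ arise in this way.

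Only finitely many components of $S/R$ meet $R'$. So all members outside $\operatorname{span}R$ are covered by finitely many configurations $D_1,\dots,D_m$, each a component of $S/R$ or of $S/R'$. Put $\theta:=\max_io(D_i)<o(S)$.

Let $R_i$ be reducing for $D_i$, and let $R''$ be the union of $R$, $R'$ and the $R_i$. By (F2), every component of $S/R''$ is a minor of a component of some $D_i/R_i$. By (a), its order is less than $\theta$. Thus $o(S)\le\theta$, a contradiction. ☐

A *chain* is a finite or infinite sequence $(F;C_1,C_2,\dots)$ of finite tuples in $\Omega$ with the following properties, where $F_0:=F$ and $F_i:=F_{i-1}\cup C_i$. Each $C_i$ is a circuit of $\Omega/F_{i-1}$ with at least two points. For $i\ge2$, it is independent in $\Omega/F_{i-2}$.

**Lemma 4.3.** *Under Condition* R *there is no infinite chain, and the orders of all connected minors of $\Omega$ exist and are bounded by a countable ordinal.*

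*Proof.* Given an infinite chain, pick $f_{i-1}\in C_i$ for $i\geq1$. Let $I$ consist of a maximal independent subset of $F$ and all the sets $C_i\setminus\{f_{i-1}\}$. Then $I$ is independent.

For $k\ge1$, the expansion of $v(f_k)$ involves every point of $C_{k+1}\setminus\{f_k\}$ and no point of a later circuit. It also involves some $e_k\in C_k\setminus\{f_{k-1}\}$, because $C_{k+1}$ is independent in $\Omega/F_{k-1}$. This is a ray.

Extension of finite chains is therefore a Borel well-founded relation. By (A3) its ranks are bounded by a countable ordinal $\theta_0$.

Let $(F;C_1,\dots,C_k)$ have rank $\theta$, and let $S\supset C_k$ be a connected subfamily of $\Omega/F_{k-1}$. By Lemma 4.1, every component of $S/C_k$ contains a circuit which extends the chain. Induction on $\theta$ gives $o(S)\le\theta$. A connected minor is either a single point or contains a circuit, so its order is at most $\theta_0$. ☐

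In the next two results, $\Omega$ is $\sigma$-compact and metrizable and $v$ is continuous. The dimension of the span of a tuple is then lower semicontinuous. Consequently, sets of tuples defined by finitely many such dimensions are $\sigma$-compact, and so are their projections.

**Lemma 4.4.** *Under Condition* R, *one can choose a point in each component of $\Omega/F$ so that the point chosen in the component of $\omega$ is a Borel function of $(F,\omega)$.*

*Proof.* Fix the length of $F$, and consider the pairs $(F,\omega)$ with $v(\omega)\notin\operatorname{span}v(F)$. Call two pairs equivalent if they have the same $F$ and their second entries lie in the same component of $\Omega/F$. This relation and its classes are $\sigma$-compact. If the classes are the level sets of a real Borel function, uniformization (A3) gives the required choice.

Otherwise the dichotomy in (A3) gives a Borel injection $z\mapsto(F(z),\varphi(z))$ on $\{0,1\}^{\mathbb N}$ under which our relation corresponds to eventual equality, denoted by $\sim$. For distinct $z'\sim z''$, choose in a Borel way a circuit of $\Omega/F(z')$ through $\varphi(z')$ and $\varphi(z'')$.

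Let $S(z)$ be the union of these circuits over the class of $z$. It is a countable connected subfamily of $\Omega/F(z)$. It depends only on the class of $z$, and it is enumerated by Borel functions of $z$.

For each countable $\theta$, the statement that $S(z)$, or a specified component of a specified finite contraction of it, has order at most $\theta$ is Borel in $z$. This follows by induction, since all quantifiers in the definition range over countable sets. By Lemma 4.3 we can therefore choose a reducing tuple $R(z)$ for $S(z)$ as a Borel function of $z$. Discarding points if necessary, we take it independent in $\Omega/F(z)$.

The function $F$ is invariant under $\sim$, hence constant on a comeager set. So there is an invariant dense $G_\delta$ set $Z$ on which $F$ is constant and $R$ is continuous. Fix $z\in Z$. For $z'\in Z$, Lemma 4.2(b) and (F1) give
$$\text{the concatenation of }R(z)\text{ and }R(z')\text{ is independent in }\Omega/F\iff z'\not\sim z.$$
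The left side defines a relatively open subset of $Z$. By the right side, this subset is nonempty and misses the class of $z$. That class is dense, a contradiction. ☐

**Proposition 4.1.** *Let $\Omega$ be $\sigma$-compact and metrizable, and let the $a_j$ be continuous. Under Conditions* C *and* R, *the sequence $(a_j)$ generates a terminating market on $\Omega$.*

*Proof.* For each $\omega$ we build a list of points in rounds, starting from the empty list $F_0$. Round $i$ takes place if $v(\omega)\notin\operatorname{span}v(F_{i-1})$. Let $D_i$ then be the component of $\omega$ in $\Omega/F_{i-1}$.

If $i=1$ and $D_1=\{\omega\}$, append $\omega$. Otherwise choose a circuit $C_i\subset D_i$ of $\Omega/F_{i-1}$, which for $i\ge2$ is required to be independent in $\Omega/F_{i-2}$. Such a circuit exists by Lemma 4.1. Append all its points but the last to obtain $F_i$.

By Lemma 4.4 and uniformization, $C_i$ can be taken to be a Borel function of the preceding lists and of the point chosen in $D_i$. By (F2), $D_i\subset D_{i-1}$. Hence all points of $D_i$ go through the same first $i$ rounds.

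There is no infinite nested sequence $D_1\supset D_2\supset\cdots$ of these sets, even one with empty intersection, because its circuits would form an infinite chain. In particular, the procedure stops for every $\omega$.

Let $\pi_t(\omega)$ be the $t$th point of the final list, or a symbol $*$ if the list is shorter. The list is independent, so there are unique Borel coefficients, zero where $\pi_t=*$, such that
$$v(\omega)=\sum_t\xi_t(\omega)\,v(\pi_t(\omega)).\tag{7}$$
Put $\mathcal F_t:=\sigma(\pi_1,\dots,\pi_t)$. If $\pi_t(\omega)$ was appended in round $i$, then the atom of $\mathcal F_t$ containing $\omega$ is $D_i$. Indeed, the first point appended in each round identifies the component used in that round. Atoms on which $\pi_t=*$ are not live, and every round appends finitely many points. So the market is terminating, and (7) gives $M\subset G$.

We claim that the vectors $v(\pi_t(D))$ are independent, where $(t,D)$ runs through the pairs with $D$ an atom of $\mathcal F_t$ and $\pi_t(D)\ne*$. A point appended in round $i$ belongs to the corresponding $D_i$, and its own procedure stops after that round. In particular, distinct pairs give distinct points.

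Suppose that these points satisfy a nontrivial relation. Let $i$ be the last round involved, and let $D_i\subset\dots\subset D_1$ be the sets belonging to an involved point of that round. Applying (F1) successively modulo $F_0,\dots,F_{i-1}$ shows that the part of the relation carried by $D_i$ is a relation in $\Omega/F_{i-1}$. This part involves only points appended for $D_i$ in round $i$, and those are independent in $\Omega/F_{i-1}$. The claim follows.

Let $w$ be a finitely supported annihilating measure. By (7) and the claim, $\int_D\xi_t\,dw=0$ for every $t$ and every atom $D$ of $\mathcal F_t$. Hence $w$ annihilates $G$.

For a general annihilating $w=\sigma|w|$, apply (A2) to $|w|$ and the functions $\sigma a_j$. This writes $|w|$ as a mixture of measures $\gamma$ with $\sigma\gamma$ elementary. By Condition C they have finite support. Therefore $\int g\,dw=0$ for every $w$-integrable $g\in G$. ☐

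*Proof of Theorem 2.1.* By Proposition 2.1, (v) implies (i) and (iii). Taking $\bar y=0$ and $L=L_P$ shows that (i) implies (ii), and (iii) contains (iii′). By Propositions 3.1 and 3.2, each of (ii) and (iii′) implies (iv).

Assume (iv). Choose a Polish topology on $\Omega$, with the same Borel sets, for which all $a_j$ are continuous. Every probability is carried by a $\sigma$-compact set, and Conditions C and R pass to Borel subsets. Proposition 4.1 now gives (v), as well as the last statement of the theorem. ☐

## Appendix

(A1) A *forward convex combination* of a sequence replaces its $k$th term by a finite convex combination of terms of index at least $k$. A nonnegative sequence bounded in $L^1$ has such combinations converging a.s. to a finite limit (Delbaen and Schachermayer [5, Lemma A1.1]). For countably many a.s. bounded sequences, common convergent combinations exist. To see this, change the probability so that each sequence is bounded in $L^2$, and apply Mazur's lemma in a weighted Hilbert sum.

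(A2) *Let $\lambda$ be a finite positive measure on a standard Borel space, and let $g_1,g_2,\dots$ be integrable with integral zero. Then $\lambda$ is a mixture of finite positive measures $\gamma$ which integrate the $g_j$ and have the following property: a bounded $h$ satisfies $\int hg_j\,d\gamma=0$ for all $j$ exactly when $h$ is constant $\gamma$-a.e.*

This is a form of the theorem of von Weizsäcker and Winkler [17]; we include a proof. Take a Polish topology making the $g_j$ continuous, and put $\psi_m:=1+\sum_{j\le m}|g_j|$. Choose increasing compact sets $Z_m$ with $\int_{Z_m^c}\psi_m\,d\lambda\le2^{-m}$. The function $\phi:=1+\sum_m\psi_m1_{Z_m^c}$ is lower semicontinuous and integrable, and $\phi\ge(m-j)(1+|g_j|)$ outside $Z_m$.

By Prokhorov's theorem and uniform integrability, the convex set
$$\Big\{\gamma\ge0\ \Big|\ \int\phi\,d\gamma\le\int\phi\,d\lambda,\ \int g_j\,d\gamma=0\ \ \forall j\Big\}$$
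is compact and metrizable for weak convergence. Choquet's theorem represents $\lambda$ as a mixture of its extreme points. The representation extends from bounded continuous functions to nonnegative Borel functions.

Let $\gamma\neq0$ be extreme, and let a bounded $h$ satisfy the equations above. Subtract a constant so that $\int h\phi\,d\gamma=0$, and scale so that $|h|\le1$. Then $(1\pm h)\gamma$ belong to the set, whence $h=0$.

(A3) We use three results of descriptive set theory.

- The rank of an analytic well-founded relation on a standard Borel space is countable (Kechris [10, Theorem 31.1]).
- A Borel set with $\sigma$-compact sections, in the product of a standard Borel space and a Polish space, has a Borel projection and a Borel uniformization [10, Theorem 18.18].
- For a Borel equivalence relation on a standard Borel space, either the classes are the level sets of a real Borel function, or eventual equality on $\{0,1\}^{\mathbb N}$ embeds into it by a Borel injection (Harrington et al. [7]).

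(A4) If a closed convex cone $C\subset L^1$ over a probability space contains $-L^1_+$ and meets $L^1_+$ only in $0$, then some strictly positive element of $L^\infty$ is nonpositive on $C$. This is the Kreps–Yan theorem; see Yan [18].

## References

[1] Acciaio, B., M. Larsson, W. Schachermayer. 2017. The space of outcomes of semi-static trading strategies need not be closed. *Finance Stoch.* **21** 741–751.

[2] Briański, M., M. Koutecký, D. Král', K. Pekárková, F. Schröder. 2022. Characterization of matrices with bounded Graver bases and depth parameters and applications to integer programming. arXiv:2202.05299.

[3] Clark, S. A. 2003. An infinite-dimensional LP duality theorem. *Math. Oper. Res.* **28** 233–245.

[4] Dalang, R. C., A. Morton, W. Willinger. 1990. Equivalent martingale measures and no-arbitrage in stochastic securities market models. *Stochastics Stochastics Rep.* **29** 185–201.

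[5] Delbaen, F., W. Schachermayer. 1994. A general version of the fundamental theorem of asset pricing. *Math. Ann.* **300** 463–520.

[6] Douglas, R. G. 1964. On extremal measures and subspace density. *Michigan Math. J.* **11** 243–246.

[7] Harrington, L. A., A. S. Kechris, A. Louveau. 1990. A Glimm–Effros dichotomy for Borel equivalence relations. *J. Amer. Math. Soc.* **3** 903–928.

[8] Kabanov, Y., C. Stricker. 2006. The Dalang–Morton–Willinger theorem under delayed and restricted information. *Séminaire de Probabilités XXXIX. Lecture Notes in Math.*, Vol. 1874. Springer, Berlin, 209–213.

[9] Kardoš, F., D. Král', A. Liebenau, L. Mach. 2017. First order convergence of matroids. *European J. Combin.* **59** 150–168.

[10] Kechris, A. S. 1995. *Classical Descriptive Set Theory.* Springer, New York.

[11] Miller, B. D. 2009. Ends of graphed equivalence relations, I. *Israel J. Math.* **169** 375–392.

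[12] Oxley, J. 2011. *Matroid Theory*, 2nd ed. Oxford University Press, Oxford.

[13] Pennanen, T. 2011. Convex duality in stochastic optimization and mathematical finance. *Math. Oper. Res.* **36** 340–362.

[14] Pennanen, T., A.-P. Perkkiö. 2012. Stochastic programs without duality gaps. *Math. Programming* **136** 91–110.

[15] Schachermayer, W. 1992. A Hilbert space proof of the fundamental theorem of asset pricing in finite discrete time. *Insurance Math. Econom.* **11** 249–257.

[16] Schmidt, R. 1983. Ein Ordnungsbegriff für Graphen ohne unendliche Wege mit einer Anwendung auf n-fach zusammenhängende Graphen. *Arch. Math.* **40** 283–288.

[17] von Weizsäcker, H., G. Winkler. 1979. Integral representation in the set of solutions of a generalized moment problem. *Math. Ann.* **246** 23–32.

[18] Yan, J.-A. 1980. Caractérisation d'une classe d'ensembles convexes de $L^1$ ou $H^1$. *Séminaire de Probabilités XIV. Lecture Notes in Math.*, Vol. 784. Springer, Berlin, 220–222.

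[19] Zălinescu, C. 2008. On zero duality gap and the Farkas lemma for conic programming. *Math. Oper. Res.* **33** 991–1001.
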